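# Anchored alternating resolvents without common zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boikanyo and Moroşanu proved that the anchored method of alternating resolvents converges strongly when the two maximal monotone operators have a common zero. We remove this hypothesis without making the step sizes vanish. We also let the operators, or their step sizes, form a stationary ergodic sequence in a separable Hilbert space. Common zeros are then replaced by stationary cycles. Suppose that an integrable cycle exists, that the errors are negligible, and that the anchoring weights are nonincreasing, nonsummable and $O(1/n)$. We prove that, almost surely, the iterates approach in norm the cycle whose mean is nearest to the anchor. Among nonincreasing weights, the bound $O(1/n)$ cannot be relaxed. For fixed operators having a cycle for the steps $\beta,\gamma$, we also consider the steps $\lambda_n\beta,\lambda_n\gamma$. The exact method with one anchor converges to the nearest cycle for all such operators if and only if a weighted mean of $(\lambda_n-1)^2$ tends to zero.

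*MSC:* 47H05, 47J25, 47H09, 37A30

*Keywords:* Alternating resolvents, Halpern iteration, Inconsistent problem, Maximal monotone operator, Pointwise ergodic theorem

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space. For a maximal monotone operator $A$ and $\beta>0$, we write $J^A_\beta=(I+\beta A)^{-1}$ and $J^A=J^A_1$. The point $J_\beta^Ax$ depends continuously on $(\beta,x)$, and every resolvent $J$ satisfies

$$\|Jx-Jy\|^2+\|(I-J)x-(I-J)y\|^2\le\|x-y\|^2. \tag{1}$$

Hence $I-J$ is monotone and nonexpansive. The set $A^{-1}(0)$ is closed and convex. See [1] for these facts. The projection onto a closed convex set $C$ is denoted by $P_C$.

Bauschke, Combettes and Reich [2] showed that alternating two resolvents with a constant step gives weak convergence to a two-point cycle, whenever one exists. To obtain norm convergence, one adds an anchor $u\in H$, following Halpern [3]. Given $x_1\in H$ and $\rho\in[0,1]$, consider, for $n\ge1$,

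$$x_{2n}=J^{B_n}_{\gamma_n}\big(\rho\alpha_nu+(1-\rho\alpha_n)x_{2n-1}+e'_n\big), \tag{2}$$

$$x_{2n+1}=J^{A_n}_{\beta_n}\big(\alpha_nu+(1-\alpha_n)x_{2n}+e_n\big). \tag{3}$$

Here $\beta_n,\gamma_n>0$ are the steps and $e_n,e_n'$ are errors. Unless stated otherwise, the weights satisfy

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{4}$$

Boikanyo and Moroşanu [4, Theorems 2 and 3] treated $A_n=A$, $B_n=B$ and $\rho\in\{0,1\}$. They proved that $x_n\to P_Fu$ if $F=A^{-1}(0)\cap B^{-1}(0)$ is nonempty. Their steps are bounded away from zero and of bounded variation, their errors are summable or $o(\alpha_n)$, and some further regularity is imposed. The regularity assumptions were removed in [5], and Dinis and Pinto [6] gave quantitative versions. For a related scheme, Sulaver [7] allows steps $r_n\to0$ with $\alpha_n/r_n^2\to0$. All these results assume a common solution.

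Less is known when $F=\emptyset$ and the steps do not vanish. Constant and periodic steps are covered by the theorems of Wittmann [8] and Bauschke [9], provided that the composition has a fixed point. Deviations from such steps can be treated as errors if they are summable or $o(\alpha_n)$. For independent random averaged maps on a Euclidean space, without an anchor, Hermer, Luke and Sturm [10] obtain convergence in distribution when an invariant measure exists.

We work in the following setting. Let $\theta$ be an invertible, ergodic, measure preserving map of a probability space $(\Omega,\mathbb P)$. For a function $f$ on $\Omega$, put $f_n=f\circ\theta^n$. Let $A(\omega)$ and $B(\omega)$ be maximal monotone operators whose resolvents are measurable in $\omega$, and take $A_n=A\circ\theta^n$, $B_n=B\circ\theta^n$ in (2) and (3). The steps and errors may be random; $\alpha_n,\rho,u,x_1$ are not. We assume that $H$ is separable unless $\Omega$ is a single point.

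A one-point space $\Omega$ gives the setting of [4]. The choice $A(\omega)=\lambda(\omega)\hat A$, $B(\omega)=\mu(\omega)\hat B$ gives two fixed operators with stationary steps, for example periodic, quasi-periodic or independent ones.

A *cycle* is a pair $(p,q)$ of integrable functions $\Omega\to H$ such that

$$q=J^Bp,\qquad p\circ\theta=J^Aq\qquad\text{almost surely (a.s.)}. \tag{5}$$

This is a stationary solution in the sense of random dynamical systems [11]. Its *centre* is $(\rho\,\mathbb Ep+\mathbb Eq)/(1+\rho)$.

Theorem 1 gives conditions on the weights, steps and errors under which $(x_n)$ approaches the cycle whose centre is nearest to $u$. It contains Theorems 2 and 3 of [4]. Its almost sure part requires nonincreasing weights of order $O(1/n)$, and Theorem 2 shows that this order is optimal. An essentially bounded cycle exists exactly when the unanchored iterates are bounded with positive probability (Proposition 1). For fixed operators with a cycle, Theorem 3 improves the tolerance for proportional step deviations from $o(\alpha_n)$ to $o(\sqrt{\alpha_n})$. It also gives a converse for the exact scheme with $\rho=0$.

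## 2. Preliminary lemmas

For a sequence $c=(c_k)_{k\ge1}$ in $\mathbb R$ or $H$, define

$$M_n(c)=\sum_{k<n}c_k\prod_{k<j<n}(1-\alpha_j),\qquad \pi_n=\prod_{j<n}(1-\alpha_j).$$

Products of sequences inside $M_n$ are taken termwise. We call $c$ *negligible* if $M_n(\|c\|)\to0$. Summable sequences and sequences of order $o(\alpha_n)$ are negligible, by Xu's lemma [12]. Negligible sequences tend to zero, since $\|c_n\|\le M_{n+1}(\|c\|)$.

**Lemma 1.**

(i) *If $\sigma_{n+1}\le(1-\alpha_n)\sigma_n+c_n$ for all $n$, then $\sigma_n\le\pi_n\sigma_1+M_n(c)$, and likewise with equalities. Moreover, $\pi_n\to0$ and $M_n(\alpha)=1-\pi_n$.*

(ii) *If $c_n\ge0$, $M_n(c)$ is bounded and $t_n\to0$, then $(t_nc_n)$ is negligible.*

(iii) *If $M_n(c^2)$ is bounded and $(t_n^2)$ is negligible, then $(t_nc_n)$ is negligible.*

(iv) *For every real sequence $(\psi_k)$,*

$$M_n\big(\alpha_k(\psi_{k+1}-\psi_k)\big)=\alpha_n\psi_n-\pi_n\alpha_1\psi_1-M_n\big(\alpha_k^2\psi_k+(\alpha_{k+1}-\alpha_k)\psi_{k+1}\big). \tag{6}$$

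*This tends to zero if $(\psi_k)$ is bounded and $(\alpha_{k+1}-\alpha_k)$ is negligible.*

**Proof.** Part (i) follows by induction and (4). For (ii), note that any fixed finite set of terms contributes $o(1)$ to $M_n$. Part (iii) is the Cauchy–Schwarz inequality. For (iv), apply (i) to $\sigma_k=\alpha_k\psi_k$. □

The next lemma collects standard consequences of the ergodic theorems of von Neumann and Birkhoff [13].

**Lemma 2.** (i) *Let $f$ be integrable, with values in $H$ or $\mathbb R$, and let $\mathbb Ef=0$. For every $\delta>0$ there is a bounded measurable $\varphi$ with $\mathbb E\|f-\varphi+\varphi\circ\theta\|<\delta$.*

(ii) *Let $\chi$ be real and integrable. If $(\alpha_{n+1}-\alpha_n)$ is negligible, then $M_n(\alpha_k\chi_k)\to\mathbb E\chi$ in $L^1$. If $(\alpha_n)$ is nonincreasing and $\sup n\alpha_n<\infty$, then this convergence holds a.s., and $\alpha_n\chi_n\to0$ a.s.*

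**Proof.** (i) By approximation, we may assume that $f$ is bounded. For $\varphi=\sum_{j=0}^{L-1}(1-\frac{j+1}{L})f_j$, we have

$$f-\varphi+\varphi\circ\theta=\frac1L\sum_{j=0}^{L-1}f_j.$$

This tends to zero in $L^2$ as $L\to\infty$, by von Neumann's theorem.

(ii) We may assume that $\mathbb E\chi=0$. Take $\varphi$ from (i). By (6), $M_n(\alpha_k(\varphi_k-\varphi_{k+1}))\to0$ uniformly on $\Omega$. Hence $\limsup\mathbb E|M_n(\alpha\chi)|\le\delta$, which proves the first claim.

For the second claim, put $\tau_k=k\alpha_k$ and $\tau=\sup\tau_k$. Then

$$0\le k(\alpha_k-\alpha_{k+1})\le\big[(1-\alpha_k)\tau_k-\tau_{k+1}\big]+(\tau+1)\alpha_k,$$

so $M_n(k(\alpha_k-\alpha_{k+1}))\le2\tau+1$. By Birkhoff's theorem, $\psi_k=\sum_{1\le j<k}\chi_j=o(k)$ a.s. Every term on the right of (6) therefore tends to zero, by Lemma 1(ii). Also $\chi_n=\psi_{n+1}-\psi_n=o(n)$. □

For a cycle $(p,q)$, define the *gaps* $a=q-p\circ\theta$ and $b=p-q$. Introduce the shifted maximal monotone operators

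$$\tilde Ax=A(x+p\circ\theta)-a,\qquad \tilde Bx=B(x+q)-b.$$

Almost surely, $0$ is a zero of both. Their resolvents are $J^{\tilde A}x=J^A(x+q)-p\circ\theta$ and $J^{\tilde B}x=J^B(x+p)-q$, so they are measurable. Put

$$K=\{k\in H:\ 0\in\tilde Ak\cap\tilde Bk\ \text{a.s.}\}.$$

This set is closed and convex, and it contains $0$. The following lemma extends the uniqueness of the gap vector in [2].

**Lemma 3.** *If $(p,q)$ is a cycle, then the cycles are exactly the pairs $(p+k,q+k)$ with $k\in K$. Thus all cycles have the same gaps, their centres form a closed convex set $Z$, and a cycle is determined by its centre.*

*If $F=\{z\in H:0\in Az\cap Bz\ \text{a.s.}\}$ is nonempty, then $a=b=0$, the cycles are the constant pairs $(z,z)$ with $z\in F$, and $Z=F$.*

**Proof.** Let $(p',q')$ be another cycle, with gaps $a',b'$. Two applications of (1) give

$$\|(p'-p)\circ\theta\|^2+\|a'-a\|^2+\|b'-b\|^2\le\|p'-p\|^2 .$$

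The functions $\|(p'-p)\circ\theta\|\le\|p'-p\|$ have the same expectation, so they agree a.s. Hence $a'=a$ and $b'=b$, which gives $p'-p=q'-q=(p'-p)\circ\theta$. By ergodicity, this difference is a constant $k$. Finally, $(p+k,q+k)$ satisfies (5) exactly when $k\in K$. For the last assertion, start from a cycle $(z,z)$ with $z\in F$. □

We end the section with two existence results. The first uses Browder's theorem [14]: a nonexpansive self-map of a nonempty bounded closed convex subset of a Hilbert space has a fixed point.

**Proposition 1.** *Let $\beta_n=\gamma_n=1$, and let $e_n,e_n'\to0$ a.s. In place of (4), assume only that $\alpha_n\in[0,1)$ and $\alpha_n\to0$. If $(x_n)$ is bounded with positive probability, then there is an essentially bounded cycle. Conversely, if there is such a cycle, then the exact unanchored sequence is a.s. bounded.*

**Proof.** Choose $R$ such that the event $\{\sup\|x_n\|\le R\}$ has positive probability. Put $T(\omega)=J^{A(\omega)}J^{B(\omega)}$ and

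$$t^j(\omega)=T(\theta^{j-1}\omega)\cdots T(\omega)0.$$

On this event, $x_{2n}-J^{B_n}x_{2n-1}\to0$ and $x_{2n+1}-J^{A_n}x_{2n}\to0$. By nonexpansiveness, for each fixed $j$,

$$\limsup_n\|t^j(\theta^n\omega)\|\le2R,\qquad \limsup_n\|J^{B_n}0\|\le2R.$$

A given set of positive measure is visited infinitely often by almost every $\theta$-orbit. Therefore $\|t^j\|\le2R$ and $\|J^B0\|\le2R$ a.s.

Define $\mathcal T$ on $L^2(\Omega;H)$ by $(\mathcal Tp)(\theta\omega)=T(\omega)p(\omega)$. It is nonexpansive for both the $L^2$ and the $L^\infty$ distance, and $\mathcal T^j0=t^j\circ\theta^{-j}$. The set

$$\{p:\ \limsup_j\|p-\mathcal T^j0\|_\infty\le2R\}$$

contains $0$, is convex and $\mathcal T$-invariant, and lies in the $L^\infty$ ball of radius $4R$. Its closure in $L^2$ has the same properties, so it contains a fixed point $p$ of $\mathcal T$. Then $(p,J^Bp)$ is an essentially bounded cycle.

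For the converse, the exact unanchored sequence satisfies $\|x_{2n+1}-p_{n+1}\|\le\|x_{2n}-q_n\|\le\|x_{2n-1}-p_n\|$. □

An operator is *coercive* if, for some $v_0$, we have $\langle\eta,\xi-v_0\rangle/\|\xi\|\to\infty$ as $\|\xi\|\to\infty$ with $(\xi,\eta)$ in its graph. This includes operators with bounded domain. The next proof adapts [4, Proposition 1], but uses no common zero.

**Proposition 2.** *Let $A=\lambda\hat A$ and $B=\mu\hat B$, where $\hat A,\hat B$ are fixed maximal monotone operators and $\lambda,\mu:\Omega\to[c,c']\subset(0,\infty)$ are measurable. If $\hat A$ or $\hat B$ is coercive, then there is an essentially bounded cycle.*

**Proof.** Suppose that $\hat A$ is coercive; the other case is symmetric. Put $\kappa=\max_{c\le\gamma\le c'}\|J^{\hat B}_\gamma v_0-v_0\|$. Choose $R$ such that $c\langle\eta,\xi-v_0\rangle\ge\kappa\|\xi-v_0\|$ whenever $\eta\in\hat A\xi$ and $\|\xi-v_0\|>R$.

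The exact unanchored sequence with unit steps satisfies $\|x_{2n}-v_0\|\le\|x_{2n-1}-v_0\|+\kappa$. If $\|x_{2n+1}-v_0\|>R$, multiply the inclusion $x_{2n}-v_0\in x_{2n+1}-v_0+\lambda_n\hat Ax_{2n+1}$ by $x_{2n+1}-v_0$. This gives $\|x_{2n+1}-v_0\|\le\|x_{2n}-v_0\|-\kappa$. Thus

$$\|x_{2n+1}-v_0\|\le\max\{R,\|x_{2n-1}-v_0\|\},$$

and Proposition 1 applies. □

## 3. Main results

When a cycle exists, we call the one with centre $P_Zu$ the *nearest cycle*.

**Theorem 1.** *Assume (4), and suppose that a cycle exists. Let $(p,q)$ be the nearest cycle, with gaps $a,b$, and let $(x_n)$ be given by (2) and (3). Suppose that, almost surely,*

- (H1) *$(e_n)$ and $(e_n')$ are negligible;*
- (H2) *$\alpha_n/\beta_n^2\to0$ and $\alpha_n/\gamma_n^2\to0$;*
- (H3) *$\big((\beta_n-1)a_n+(\gamma_n-1)b_n\big)$ and $\big(\|(\gamma_n-1)b_n\|^2\big)$ are negligible.*

*Then*

$$\|x_{2n-1}-p_n\|+\|x_{2n}-q_n\|\to0 \tag{7}$$

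*holds*

- (I) *almost surely, if $(\alpha_n)$ is nonincreasing and $\sup n\alpha_n<\infty$;*
- (II) *in probability, if $p,q$ are essentially bounded and $(\alpha_{n+1}-\alpha_n)$ is negligible;*
- (III) *without further assumptions, if $\Omega$ is a single point.*

Conditions (H2) and (H3) hold automatically when $\beta_n=\gamma_n=1$. Condition (H3) also holds automatically when $F\ne\emptyset$.

**Proof.** Put

$$R=1+\|u-p\|+\|u-q\|,\qquad v=\rho(u-p)+(u-q).$$

Then $\mathbb Ev=(1+\rho)(u-P_Zu)$ and $Z=P_Zu+K$. Hence

$$\langle\mathbb Ev,k\rangle\le0\qquad\text{for all }k\in K. \tag{8}$$

In all three cases, almost surely, $M_n(\alpha R)$ is bounded and $\alpha_nR_n\to0$. In case (I) this follows from Lemma 2; in the other cases $R$ is essentially bounded. By Lemma 1(ii), $(\alpha_n^2R_n^2)$ is negligible. Steps 1–3 concern one such $\omega$ at which (H1)–(H3) hold and all shifts of (5) are valid. Constants may depend on $\omega$.

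*Step 1: the shifted iteration.* Define

$$d_n=(\gamma_n-1)b_n,\qquad \varepsilon_n=e_n+\alpha_nd_n-(\beta_n-1)a_n-d_n.$$

The sequence $(\|d_n\|^2)$ is negligible, so $d_n\to0$. By (H1) and (H3), $(\varepsilon_n)$ is negligible. Set

$$w_n=x_{2n-1}-p_n,\qquad y_n=x_{2n}-q_n+d_n,$$

$$g_n=\rho\alpha_n(u-p_n-w_n)+e_n',\qquad h_n=\alpha_n(u-q_n-y_n)+\varepsilon_n.$$

Substitution in (2) and (3) gives

$$D_n:=w_n+g_n-y_n\in\gamma_n\tilde B_n(y_n-d_n),\qquad D_n':=y_n+h_n-w_{n+1}\in\beta_n\tilde A_nw_{n+1}. \tag{9}$$

Since $0$ is a zero of the shifted operators, $\langle D_n,y_n\rangle\ge\langle D_n,d_n\rangle$ and $\langle D_n',w_{n+1}\rangle\ge0$. Expanding squares, we obtain

$$\|y_n\|^2+\tfrac12\|D_n\|^2\le\|w_n+g_n\|^2+2\|d_n\|^2, \tag{10}$$

$$\|w_{n+1}\|^2+\|D_n'\|^2\le\|y_n+h_n\|^2. \tag{11}$$

*Step 2: boundedness.* Let $m_n=\max\{1,\|w_n\|\}$. Then $\|w_n+g_n\|\le m_n+\alpha_nR_n+\|e_n'\|$. The right side is at least $1$, so (10) yields

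$$\|y_n\|\le m_n+\alpha_nR_n+\|e_n'\|+\|d_n\|^2.$$

By (11), $\|w_{n+1}\|\le(1-\alpha_n)\|y_n\|+\alpha_nR_n+\|\varepsilon_n\|$. Therefore

$$m_{n+1}\le(1-\alpha_n)m_n+2\alpha_nR_n+\|e_n'\|+\|d_n\|^2+\|\varepsilon_n\|.$$

By Lemma 1(i), $(w_n)$ is bounded, and hence so is $(y_n)$. It follows that $g_n,h_n\to0$ and that $(\|g_n\|^2+\|h_n\|^2)$ is negligible.

*Step 3: an energy estimate.* Below, $\nu_n$ denotes a nonnegative negligible sequence, which may change from line to line. From (10) and (11),

$$\|y_n\|^2+\tfrac12\|D_n\|^2\le\|w_n\|^2+2\rho\alpha_n\langle u-p_n,w_n\rangle+\nu_n,$$

$$\|w_{n+1}\|^2+\|D_n'\|^2\le\|y_n\|^2+2\alpha_n\langle u-q_n-y_n,y_n\rangle+\nu_n.$$

Replace $y_n$ by $w_n$ in the last inner product. Since $y_n-w_n=g_n-D_n$, this changes the term by at most

$$C\alpha_nR_n(\|g_n\|+\|D_n\|)\le\tfrac14\|D_n\|^2+\nu_n.$$

Adding the two inequalities gives

$$\|w_{n+1}\|^2+\tfrac14\big(\|D_n\|^2+\|D_n'\|^2\big)\le(1-\alpha_n)\|w_n\|^2+2\alpha_n\langle v_n,w_n\rangle+\nu_n.$$

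By Lemma 1(i),

$$\|w_n\|^2+\tfrac14M_n\big(\|D\|^2+\|D'\|^2\big)\le2M_n\big(\alpha\langle v,w\rangle\big)+o(1). \tag{12}$$

The right side is bounded, because $\|v\|\le R$. By (H2), the square of $\alpha_n(1+\beta_n^{-1}+\gamma_n^{-1})$ is $o(\alpha_n)$. Lemma 1(iii) therefore shows that

$$\alpha_n(1+\beta_n^{-1}+\gamma_n^{-1})(\|D_n\|+\|D_n'\|)\quad\text{is negligible.} \tag{13}$$

Now put

$$G(\omega,x)=2x-J^{\tilde A(\omega)}x-J^{\tilde B(\omega)}x,\qquad G_n(x)=G(\theta^n\omega,x),\qquad \bar G(x)=\mathbb EG(\cdot,x).$$

These maps are monotone and $2$-Lipschitz in $x$, and they vanish at $0$. If $\eta\in Sx$ for a maximal monotone $S$, then $x=J^S(x+\eta)$, so $\|x-J^Sx\|\le\|\eta\|$. Thus (9) gives

$$\|G_n(w_n)\|\le\|w_{n+1}-w_n\|+\frac{\|D_n'\|}{\beta_n}+\|y_n-d_n-w_n\|+\frac{\|D_n\|}{\gamma_n}.$$

We have $w_{n+1}-w_n=g_n+h_n-D_n-D_n'$ and $y_n-d_n-w_n=g_n-D_n-d_n$. By (13),

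$$\alpha_n\|w_{n+1}-w_n\|\quad\text{and}\quad\alpha_n\|G_n(w_n)\|\quad\text{are negligible.} \tag{14}$$

*Step 4: replacing stationary coefficients by their means.* Consider cases (I) and (II). Let $Y$ be a countable dense subset of $H$. Let $\mathcal F$ consist of the functions $v-\mathbb Ev$ and $G(\cdot,x)-\bar G(x)$, $x\in Y$. For $f\in\mathcal F$ and $l\in\mathbb N$, Lemma 2(i) gives a bounded $\varphi$ such that

$$\chi^{f,l}=\|f-\varphi+\varphi\circ\theta\|$$

has expectation less than $1/l$.

Let $\mathcal N$ be a nonrandom infinite set of indices along which, almost surely,

$$M_n(\alpha\chi^{f,l})\to\mathbb E\chi^{f,l}\qquad\text{for all }f\text{ and }l.$$

In case (I), Lemma 2 allows $\mathcal N=\mathbb N$. In case (II), every infinite set of indices contains such an $\mathcal N$, by Lemma 2 and a diagonal argument. In both cases it suffices to prove (7) almost surely along $\mathcal N$. Fix an $\omega$ at which these limits and Steps 1–3 hold. All limits in $n$ below are taken along $\mathcal N$.

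We claim that

$$M_n\big(\alpha_k\langle f_k,z_k\rangle\big)\to0\qquad(f\in\mathcal F) \tag{15}$$

for every bounded sequence $(z_k)$ in $H$ such that $(\alpha_k\|z_{k+1}-z_k\|)$ is negligible. Indeed, with $\psi_k=\langle\varphi_k,z_k\rangle$,

$$\langle\varphi_k-\varphi_{k+1},z_k\rangle=\psi_k-\psi_{k+1}+\langle\varphi_{k+1},z_{k+1}-z_k\rangle.$$

The sequence $(\alpha_{k+1}-\alpha_k)$ is negligible in both cases, since in case (I) it is summable. By Lemma 1(iv), $M_n(\alpha_k\langle\varphi_k-\varphi_{k+1},z_k\rangle)\to0$. Hence the upper limit of the absolute value in (15) is at most $\sup_k\|z_k\|/l$. Letting $l\to\infty$ proves the claim.

The exceptional null set does not depend on $(z_k)$. We may therefore apply (15) to sequences built from the iterates, although these depend on $\omega$.

In case (III), take $Y=H$ and $\mathcal N=\mathbb N$. All functions in $\mathcal F$ vanish, and (15) is trivial.

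*Step 5: identification of the limit.* Let $W_n=M_n(\alpha w)$, a bounded sequence. For $x\in Y$, monotonicity gives

$$\langle G_k(x),x-w_k\rangle\ge\langle G_k(w_k),x-w_k\rangle.$$

Multiply by $\alpha_k$ and apply $M_n$. The right side tends to zero by (14). On the left, use (15) with $z_k=x-w_k$. We obtain

$$\liminf_n\langle\bar G(x),x-W_n\rangle\ge0.$$

Let $W$ be a weak cluster point of $(W_n)_{n\in\mathcal N}$. Then $\langle\bar G(x),x-W\rangle\ge0$ for all $x\in Y$, and by continuity for all $x\in H$. Taking $x=W-t\bar G(W)$, dividing by $t$ and letting $t\downarrow0$ gives $\bar G(W)=0$. The shifted resolvents fix $0$, so (1) implies

$$0=\langle\bar G(W),W\rangle\ge\mathbb E\big(\|W-J^{\tilde A}W\|^2+\|W-J^{\tilde B}W\|^2\big).$$

Thus $W\in K$. By (15) with $z_k=w_k$, and by (8),

$$\limsup_nM_n\big(\alpha\langle v,w\rangle\big)=\limsup_n\langle\mathbb Ev,W_n\rangle\le0.$$

Now (12) gives $w_n\to0$. Then (10) gives $y_n\to0$, so $x_{2n}-q_n=y_n-d_n\to0$. This proves (7). □

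**Remark 1.** If $\Omega$ is a point and $F\neq\emptyset$, then case (III) gives $x_n\to P_Fu$ under (4), (H1) and (H2). This includes Theorems 2 and 3 of [4]. We claim no novelty for this special case; see [5] and, for the ratio in (H2), [7].

**Remark 2.** For unit steps, no errors, $\rho=0$ and weights of bounded variation, case (II) can also be derived from Wittmann's theorem [8] in $L^2(\Omega;H)$. That argument gives no almost sure convergence. The averaging of a monotonicity inequality in Step 5 is familiar from ergodic convergence proofs such as Passty's [15]. The additional ingredient here is the pathwise use of (14) and (15).

**Remark 3.** Take $B=0$, $A(\omega)x=f(\omega)-f(\theta\omega)$ with $f$ integrable, $\rho=0$, $\alpha_n=1/(n+1)$, unit steps and no errors. The cycles are $p=q=f+k$ with $k\in H$, and

$$w_n=\frac{w_1}{n}+\frac1n\sum_{k<n}(\mathbb Ef-f_k).$$

So case (I) contains the $H$-valued Birkhoff theorem. Applying that theorem to $p$ and $q$, we see that in case (I) the Cesàro means of $(\rho x_{2n-1}+x_{2n})/(1+\rho)$ converge strongly to $P_Zu$ almost surely.

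The growth restriction in (I) is necessary even for two fixed operators on the real line. The construction below follows the idea behind the failure of pointwise convergence for short moving averages [16].

**Theorem 2.** *Let $(\alpha_n)$ be nonincreasing and satisfy (4), with $\sup n\alpha_n=\infty$. Let $H=\mathbb R$, $\hat A\equiv1$ and $\hat B\equiv-1$. There are an ergodic system and a measurable $\lambda:\Omega\to\{1,2,3\}$ with the following property. The operators $A=\lambda\hat A$ and $B=2\hat B$ have bounded cycles, but, with $\beta_n=\gamma_n=1$ and no errors, (7) fails almost surely for every $\rho$, $u$ and $x_1$.*

**Proof.** Let $\Omega$ be the group of $2$-adic integers with Haar measure, and let $\theta\omega=\omega+1$. For $2^{r+2}\le n<2^{r+3}$, we have $n\alpha_n\le8\cdot2^r\alpha_{2^{r+2}}$. Hence there are increasing integers $r_j>j+1$, $j\ge1$, such that

$$2^{r_j-j-1}\alpha_{2^{r_j+2}}\ge1.$$

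Let $\chi$ be the indicator function of

$$\bigcup_{j\ge1}\{\omega:\ (\omega\bmod2^{r_j})<2^{r_j-j-1}\}.$$

Then $\mathbb E\chi\le1/2$. For every $\omega$ and $j$, there is $m\in[2^{r_j},2^{r_j+1})$ with $\omega+m\equiv0\pmod{2^{r_j}}$. On the interval $I_j=[m,m+2^{r_j-j-1})$, we have $\chi_n(\omega)=1$. Moreover, $\sum_{n\in I_j}\alpha_n\ge1$.

Put $\lambda=2+\chi-\chi\circ\theta$. The cycles are $p=\chi+k$, $q=\chi+2+k$ with $k\in\mathbb R$, and $\tilde A=\tilde B=0$. For the nearest cycle, $\mathbb Ev=0$, so $v=(1+\rho)(\mathbb E\chi-\chi)$.

Suppose that $w_n\to0$ at some $\omega$. Then (9) gives

$$w_{n+1}-w_n=\alpha_nv_n+o(\alpha_n).$$

Since $v_n\le-1/2$ on $I_j$, the sequence $(w_n)$ decreases by at least $1/4$ across $I_j$ for all large $j$. This contradicts $w_n\to0$. □

## 4. The case when the operators are fixed

In this section, $A_n=A$ and $B_n=B$, the steps are deterministic, and $H$ need not be separable. Remark 5 of [4] observes that the weak convergence theorem of [2] requires only a fixed point of the composition. We now determine how much the steps may vary in the anchored method under this weaker hypothesis.

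**Theorem 3.** *Assume (4), and let $\beta,\gamma>0$.*

(i) *Suppose that $J^A_\beta J^B_\gamma$ has a fixed point. Let $(p,q)$ minimize $\rho\|p-u\|^2+\|q-u\|^2$ among the pairs with $q=J^B_\gamma p$ and $p=J^A_\beta q$. If the errors are negligible and*

$$\Big(\frac{\beta_n}{\beta}-\frac{\gamma_n}{\gamma}\Big)\quad\text{and}\quad\Big(\Big(\frac{\gamma_n}{\gamma}-1\Big)^2\Big)\quad\text{are negligible}, \tag{16}$$

*then $x_{2n-1}\to p$ and $x_{2n}\to q$ strongly.*

(ii) *Let $\rho=0$, let the errors be zero, and suppose that $\beta_n/\beta-\gamma_n/\gamma$ does not change sign. Assume that the conclusion of (i) holds for all $u,x_1$ and all pairs of maximal monotone subdifferentials on $\mathbb R$ or $\mathbb R^2$ such that $J^A_\beta J^B_\gamma$ has a fixed point. Then (16) holds.*

**Proof.** After rescaling the operators, we may assume that $\beta=\gamma=1$.

(i) By Lemma 3, the minimizing pair is the nearest cycle. Here $a=-b$, so (16) implies (H3). It also implies $\beta_n,\gamma_n\to1$, and hence (H2). Apply case (III) of Theorem 1.

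(ii) On $\mathbb R^2$, let $A$ be the normal cone operator of $\mathbb R\times\{0\}$. Let $B=\partial\phi$, where

$$\phi(s,t)=\frac{(t-1)^2}{2s}-t\quad(s>0),\qquad \phi(0,1)=-1,$$

and $\phi=+\infty$ elsewhere. This function is proper, convex and lower semicontinuous. For $s>0$, the equation $(s',t')+\gamma_n\nabla\phi(s',t')=(s,0)$ shows that $J^B_{\gamma_n}(s,0)=(s',t')$, where $s'\ge s$ and

$$s'=s+\frac{\gamma_n(\gamma_n-1)^2}{2(s'+\gamma_n)^2},\qquad t'=1+\frac{(\gamma_n-1)s'}{s'+\gamma_n}. \tag{17}$$

In particular, $p=(1,0)$, $q=(1,1)$ is a cycle for unit steps. It is the nearest one for $u=(1,1)$.

Start from $x_1=p$, and write $x_{2n-1}=(s_n,0)$ and $x_{2n}=(s_n',t_n')$. Then $s_n\ge1$ and

$$s_{n+1}-1=(1-\alpha_n)(s_n-1)+c_n,\qquad c_n=\frac{(1-\alpha_n)\gamma_n(\gamma_n-1)^2}{2(s_n'+\gamma_n)^2}.$$

By assumption, $s_n,s_n',t_n'\to1$. The second equation in (17) forces $\gamma_n\to1$, so $c_n\ge(\gamma_n-1)^2/16$ for large $n$. Since $M_n(c)=s_n-1\to0$, the sequence $((\gamma_n-1)^2)$ is negligible.

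Next, take $H=\mathbb R$, $A\equiv1$, $B\equiv-1$ and $u=0$. The nearest cycle is $(-1,0)$. The sequence $w_n=x_{2n-1}+1$ satisfies

$$w_{n+1}=(1-\alpha_n)w_n+(\gamma_n-\beta_n)-\alpha_n(\gamma_n-1).$$

As $w_n\to0$ and $\gamma_n\to1$, Lemma 1 gives $M_n(\gamma_k-\beta_k)\to0$. The terms have constant sign, so $(\gamma_n-\beta_n)$ is negligible. □

**Example 1.** Let $\rho=0$, $\alpha_n=1/(n+1)$ and $\beta_n=\gamma_n=1+n^{-s}$ with $s>0$, and let the errors be zero. These parameters satisfy the control conditions of [4] for every $s>0$. Here

$$M_n(c)=\frac1n\sum_{k<n}(k+1)c_k.$$

By Theorem 3, convergence to the nearest cycle holds for all pairs of operators having a cycle if and only if $s>1/2$. Treating the step deviations as ordinary errors would require $s>1$.

## 5. Applications to variational inequalities

Let $C\subset H$ be nonempty, closed and convex, and let $\hat A$ be maximal monotone. With $B$ the normal cone operator of $C$ and $\rho=0$, the exact method reads

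$$x_{2n}=P_Cx_{2n-1},\qquad x_{2n+1}=J^{\hat A}_{\lambda_n}\big(\alpha_nu+(1-\alpha_n)x_{2n}\big). \tag{18}$$

The application in [4, Section 5] requires $C$ to contain a zero of $\hat A$. The following two results do not.

**Corollary 1.** *Assume (4). Let $\beta>0$, and put $\hat A_\beta=(I-J^{\hat A}_\beta)/\beta$. Suppose that the variational inequality*

$$q\in C,\qquad\langle\hat A_\beta q,y-q\rangle\ge0\quad\text{for all }y\in C \tag{19}$$

*has a solution. If the steps $\lambda_n>0$ are such that $((\lambda_n-\beta)^2)$ is negligible, then $(x_{2n})$ converges strongly to the solution of (19) nearest to $u$.*

**Proof.** Problem (19) is equivalent to $q=P_CJ^{\hat A}_\beta q$. The resolvent of the normal cone does not depend on its step. We may therefore apply Theorem 3(i) with $\beta_n=\gamma_n=\lambda_n$ and $\gamma=\beta$. □

**Corollary 2.** *Let $H$ be separable, and suppose that $C$ is bounded or $\hat A$ is coercive. Let $\lambda_n=\lambda\circ\theta^n$, where $\lambda$ is measurable with values in a compact subset of $(0,\infty)$, and let $\alpha_n=1/(n+1)$. Among the integrable solutions of*

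$$q\circ\theta=P_CJ^{\hat A}_\lambda q,$$

*there is a unique one whose mean is nearest to $u$. For this solution, the sequence (18) satisfies $\|x_{2n}-q\circ\theta^n\|\to0$ almost surely.*

**Proof.** These solutions are exactly the second components of the cycles for $A=\lambda\hat A$ and the normal cone operator of $C$. A cycle exists by Proposition 2. Apply Lemma 3 and case (I) of Theorem 1 with $\beta_n=\gamma_n=1$. □
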